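# On Quadratic Scalarization with Evenly Distributed Solutions for Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We associate with a vector optimization problem one strictly convex quadratic minimization problem over nonnegative measures, with an explicit kernel. The objective space is the dual of a separable Banach space, the feasible set is sequentially compact, and the objective mapping has a sequentially closed epigraph. Neither convexity nor solidity of the ordering cone is assumed. The solution of the quadratic problem is supported by efficient values only. As a scale parameter grows, its support fills the whole efficient set in an $L^1$-metric compatible with the order. Wherever the efficient set lies in an almost everywhere differentiable Lipschitz manifold, of any finite dimension, the rescaled solutions converge to an explicit volume measure. This convergence is an iterated limit in two parameters. For bounded problems in $\mathbb R^m$ with a solid cone, it holds with no regularity assumption on the efficient set.

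**Keywords:** vector optimization; non-solid ordering cone; quadratic scalarization; positive definite kernel; equidistribution

**AMS Subject Classification:** 90C29; 90C48; 90C20; 46B40; 31C15

## 1. Introduction

The aim of this paper is to recover the whole efficient set of a nonconvex vector optimization problem from a convex quadratic problem, and to determine how the recovered solutions are distributed. We consider the problem

$$\text{minimize } f(x)\text{ with respect to }\Lambda,\qquad x\in X_{ad},\tag{1}$$

where $f$ takes values in the dual $Y$ of a separable Banach space and the cone $\Lambda$ may have empty interior. We assume that $X_{ad}$ is sequentially compact and that the epigraph of $f$ is sequentially closed.

Kogut and Manzo [1] raised two questions in this setting. Can scalar problems reach every efficient solution? Can they produce solutions that are evenly distributed on the efficient set? They extended the Pascoletti–Serafini method [2] and rewrote it as the minimization of a squared norm. Their argument reaches a given efficient solution by using its value as the reference point. The constraints of their norm minimization problem are in general nonconvex, and the question of distribution is left open.

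We address both questions by letting the solutions interact. Using a map $\Psi$ that depends only on $(Y,\Lambda)$, we embed the order of $Y$ in that of an $L^1$-space. We then minimize

$$\iint k(y,y')\,dw(y)\,dw(y')-2\int a(y)\,dw(y)$$

over nonnegative measures $w$ on the closure of $\Psi(f(X_{ad}))$. The functions $k$ and $a$ are explicit and depend only on two parameters $n$ and $t$. We prove the following.

- The minimizer is unique, and every point of its support is an efficient value. As $t\to\infty$, the support converges in the $L^1$-metric to the closure of the efficient set (Theorem 4.1).
- Wherever the efficient set lies in an almost everywhere differentiable Lipschitz manifold of dimension $d$, the rescaled minimizer converges to an explicit $d$-dimensional volume measure, as $t\to\infty$ and then $n\to\infty$ (Theorem 5.3). The same kernel works for every $d$. This is the main result.
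- For bounded problems in $\mathbb R^m$ with a solid cone, the manifold hypothesis holds automatically with $d=m-1$. Fixed finite combinations of the quadratic problems approximate surface area on the part of the efficient set whose normal is interior to the dual cone (Corollaries 6.1 and 6.3).

Some interaction is necessary. Even for two criteria, scalar problems drawn from a fixed distribution cannot give evenly distributed solutions for all problems (Proposition 6.4). We make no claim about computational complexity.

For finitely many criteria, quadratic scalarizations of convex problems appear in [3]. Parameter control aimed at a prescribed distribution is studied under regularity assumptions in [4, 5], and the limit density of hypervolume-optimal sets on smooth fronts with two criteria is found in [6].

The closest predecessor of our construction is the hypervolume Sharpe ratio [7, 8]. It is a convex quadratic program on a finite subset of $\mathbb R^m$ that gives zero weight to dominated points. Up to a change of coordinates, it is the degenerate case $n=0$ of our problem.

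Our optimality conditions and covering estimates parallel the theory of maximum diversity of metric spaces [9, 10]. That theory, and the related notion of magnitude, have been applied to finite Pareto approximations in [11, 12]. Averaging over many scales is suggested by the behaviour of Riesz energies near the critical exponent [13]. The equidistribution results in [10, 13] concern symmetric interactions on a given set. Here the set is unknown, and the interaction must be asymmetric enough to remove every dominated point. The new ingredient is a positive definite kernel that does this while its symmetric part determines the density.

## 2. Notation and Preliminaries

Let $X$ be a real Banach space endowed with a topology $\sigma$. Let $V$ be a separable Banach space, and let $Y=V^*$ carry the weak-$*$ topology $\tau$. We assume that $\Lambda=K^*$ is pointed, where $K\subset V$ is a closed convex cone. Throughout the paper we suppose:

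**(H)** The set $X_{ad}\subset X$ is nonempty and sequentially $\sigma$-compact, and $\{(x,z)\in X_{ad}\times Y: f(x)\le_\Lambda z\}$ is sequentially $\sigma\times\tau$-closed.

Theorem 3.5 of [1] gives this closedness for epi-lower semicontinuous mappings that are locally bounded below, when the norm is monotone.

A point $x^*\in X_{ad}$ is *efficient* if $x\in X_{ad}$ and $f(x)\le_\Lambda f(x^*)$ imply $f(x)=f(x^*)$. We write $\mathrm{Eff}$ for the set of efficient points. By (H), every $\tau$-limit of a sequence in $f(X_{ad})$ lies above a point of $f(X_{ad})$. Hence, for bounded $f$, the efficient points are exactly the $(\Lambda,\tau)$-efficient solutions of [1].

By $\mathcal L$ we denote a space $L^1(\Omega)$ over a $\sigma$-finite measure, with its usual order and norm $\|\cdot\|$. This includes $\ell^1$ and $\mathbb R^m$. We write $h<h'$ if $h\le h'$ and $h\ne h'$. Put

$$g(h)=\int_\Omega h=\|h^+\|-\|h^-\|,\qquad \delta(h)=\min\{\|h^+\|,\|h^-\|\}.$$

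We call $\delta(y-y')$ the *trade-off distance*. It is the least perturbation that makes $y$ and $y'$ comparable. The function $\delta$ is even, positively homogeneous and $1$-Lipschitz.

In $\mathbb R^d$ we use the maximum norm $|\cdot|$ and its balls $B(u,r)$. The Lebesgue measure of a set $S$ is $|S|$.

## 3. Order Embeddings and Monotone Kernels

**Definition 3.1:** A map $\Psi:Y\to\mathcal L$ is an *order embedding* if $y\le_\Lambda y'\iff\Psi y\le\Psi y'$. It is *admissible* for $f$ if, in addition, $F=\Psi\circ f$ has relatively compact range and

$$x_i\xrightarrow{\sigma}x,\quad F(x_i)\to y\quad\Longrightarrow\quad F(x)\le y.\tag{2}$$

Since $V$ is separable, there are $\lambda_i\in K$ with $\sum_i\|\lambda_i\|_V<\infty$ that generate a dense subcone of $K$.

**Proposition 3.2:** *Assume* (H).

*(a) Let $Y=L^p(\Omega)$, $1<p\le\infty$, over a finite separable measure, with the natural cone. If $f(X_{ad})$ is relatively norm compact, the inclusion $Y\subset L^1(\Omega)$ is admissible.*

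*(b) If $f$ is bounded, the linear map $\Psi y=(\langle y,\lambda_i\rangle)_i\in\ell^1$ is admissible.*

*(c) There is an order embedding $\Psi:Y\to\ell^1$ that is admissible for every $f$ satisfying* (H).

**Proof:** In cases (a) and (b), $\Psi$ is clearly an order embedding and $F$ has relatively compact range. In the situation of (2), a subsequence of $f(x_i)$ has a $\tau$-limit $z$ with $\Psi z=y$. Then (H) gives $f(x)\le_\Lambda z$.

For (c), put

$$\psi_{ij}(y)=\inf\{\langle z,\lambda_i\rangle+j^{-1}\|z\|_Y^2:\ y\le_\Lambda z\}.$$

These functions are monotone and satisfy $\langle y,\lambda_i\rangle\le\psi_{ij}(y)\le\langle y,\lambda_i\rangle+\|y\|_Y^2/j$. Hence $\Psi y=(2^{-i-j}\arctan\psi_{ij}(y))_{i,j}$ is an order embedding with relatively compact range.

Suppose that $x_l\xrightarrow{\sigma}x$ and $\psi_{ij}(f(x_l))<c$. Choose $z_l\ge_\Lambda f(x_l)$ with $\langle z_l,\lambda_i\rangle+\|z_l\|_Y^2/j<c$. The sequence $(z_l)$ is bounded, so a subsequence has a $\tau$-limit $z$. By (H), $f(x)\le_\Lambda z$, and therefore $\psi_{ij}(f(x))\le c$. Thus the coordinates of $F$ are sequentially lower semicontinuous, which gives (2). □

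We fix an admissible $\Psi$. Let $A$ be the closure of $F(X_{ad})$ and let $M$ be the set of minimal elements of $A$. By (2), every point of $A$ lies above a point of $F(X_{ad})$. It follows that

$$M=F(\mathrm{Eff}),\qquad F^{-1}(M)=\mathrm{Eff}.\tag{3}$$

**Remark 1:** Suppose that $F(x_i)\to F(x^*)$ with $x^*\in\mathrm{Eff}$. By (2), every subsequential $\sigma$-limit $x$ of $(x_i)$ satisfies $f(x)=f(x^*)$. Moreover, $f(x_i)\to f(x^*)$ in norm in case (a) and in the topology $\tau$ in case (b). Indeed, in these cases $\Psi$ is continuous and injective on a compact set containing $f(X_{ad})$.

We now define the kernel. For an integer $n\ge2$ and $t>0$, put

$$c_j=2^{-n}\binom nj,\qquad s_j=2^jt,\qquad T=4^nt,\qquad b_j=T-s_j\qquad(0\le j\le n),$$

and

$$k(y,y')=\sum_{j=0}^n\frac{2c_j\,e^{-s_jg(y\vee y')}}{e^{b_jg(y)}+e^{b_jg(y')}},\qquad a(y)=e^{-Tg(y)}.\tag{4}$$

Since $g(y\vee y')-g(y')=\|(y-y')^+\|$, we have

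$$\frac{k(y,y')}{a(y')}=\kappa_t(y-y'),\qquad \kappa_t(h)=\sum_{j=0}^n\frac{2c_j\,e^{-s_j\|h^+\|}}{1+e^{b_jg(h)}}=\kappa_1(th).$$

We also use

$$\bar\kappa_t(h)=\tfrac12\big(\kappa_t(h)+\kappa_t(-h)\big),\qquad \varphi(r)=\sum_{j=0}^nc_je^{-s_jr},\qquad \alpha_n=1-\frac1{2^n-1}.$$

**Lemma 3.3:** *The following assertions hold.*

*(i) If $h<h'$, then $\kappa_t(h)>\kappa_t(h')$.*

*(ii) $\kappa_t(0)=1$, and $\log\kappa_t$ is $T$-Lipschitz.*

*(iii) $\kappa_t(h)\le2\varphi(\|h^+\|)\le2e^{-t\|h^+\|}$.*

*(iv) $\max\{\varphi(\|h\|),\ \alpha_n\varphi(\delta(h))\}\le\bar\kappa_t(h)\le\varphi(\delta(h))$.*

*(v) $\iint k\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$ on $A$.*

**Proof:** Assertions (i)–(iii) are checked term by term, using $b_j>0$ and $s_j+b_j=T$.

For (iv) we may assume that $u=g(h)\ge0$. Then $\|h^-\|=\delta(h)$ and $\|h^+\|=\delta(h)+u$. The $j$-th term of $\bar\kappa_t(h)$ equals

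$$c_je^{-s_j\delta(h)}\left[1-\frac{1-e^{-s_ju}}{1+e^{b_ju}}\right].$$

The bracket lies in $[e^{-s_ju},1]$. It is also at least $1-s_j/b_j\ge\alpha_n$. Since $\delta(h)+u\le\|h\|$, this proves (iv).

For (v) we use the identities

$$2g(y\vee y')=g(y)+g(y')+\|y-y'\|,\qquad \frac1{p+p'}=\int_0^\infty e^{-rp}e^{-rp'}\,dr.$$

They express $\iint k\,d\mu\,d\mu$ as a positive mixture of integrals $\iint e^{-c\|y-y'\|}\,d\tilde\mu\,d\tilde\mu$. Here $c>0$, and $\tilde\mu\neq0$ is $\mu$ multiplied by a positive continuous function.

Define $\Theta y\in L^2(\Omega\times\mathbb R)$ by $(\Theta y)(\omega,r)=\mathbf 1_{\{r<y(\omega)\}}-\mathbf 1_{\{r<0\}}$. Then $\|\Theta y-\Theta y'\|_2^2=\|y-y'\|$. As in [14], each of the above integrals equals

$$\sum_{l\ge0}\frac{(2c)^l}{l!}\left\|\int e^{-c\|y\|}(\Theta y)^{\otimes l}\,d\tilde\mu(y)\right\|^2.$$

If this sum vanishes, then $e^{-c\|y\|}\tilde\mu$ annihilates all polynomials in the functions $y\mapsto\langle\Theta y,\xi\rangle$, $\xi\in L^2$. The Stone–Weierstrass theorem then gives $\tilde\mu=0$, a contradiction. □

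## 4. Setting of the Quadratic Problem and Existence Theorem

We associate with (1) the problem

$$\text{minimize }\ \iint k\,dw\,dw-2\int a\,dw\quad\text{over finite measures }w\ge0\text{ on }A.\tag{5}$$

The *potential* of $w$ is $P_w(y')=\int\kappa_t(y-y')\,dw(y)$. By Lemma 3.3, it is continuous, and it is strictly increasing if $w\ne0$. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover $M$.

**Theorem 4.1:** *Assume* (H), *and let $\Psi$ be admissible.*

*(i) Problem (5) has a unique solution $w=w_{n,t}$. It is characterized by*

$$P_w\ge1\ \text{ on }A,\qquad P_w=1\ \text{ on }\operatorname{supp}w.\tag{6}$$

*(ii) $\operatorname{supp}w\subset F(\mathrm{Eff})$.*

*(iii) For every $x\in X_{ad}$ and $r>0$ there is $x'\in\mathrm{Eff}$ with $F(x')\in\operatorname{supp}w$ and*

$$\|(F(x')-F(x))^+\|\le r+t^{-1}\log(2N(r)).$$

*(iv) As $t\to\infty$, $\operatorname{supp}w_{n,t}$ converges to the closure of $F(\mathrm{Eff})$ in the Hausdorff metric, uniformly in $n$.*

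**Proof:** Part (i). The kernel $k$ is continuous and bounded away from zero on $A\times A$. So minimizing sequences have bounded mass, and a minimizer exists by weak compactness. The objective is strictly convex by Lemma 3.3(v). Adding a point mass to $w$ shows that $P_w\ge1$ on $A$. Rescaling $w$ shows that $\int(P_w-1)\,a\,dw=0$. This gives (6), and (6) is sufficient by convexity.

Part (ii). By (6), $w\ne0$. If $y\in\operatorname{supp}w$, $y'\in A$ and $y'<y$, then $P_w(y')<P_w(y)=1$, which contradicts (6). Hence $\operatorname{supp}w\subset M$, and (3) applies.

Part (iii). For every Borel set $S$, condition (6) gives

$$w(S)=\int_SP_w\,dw\ge\iint_{S\times S}\bar\kappa_t(y-y')\,dw\,dw.\tag{7}$$

By Lemma 3.3(iv), it follows that

$$w(S)\le1/\varphi(\operatorname{diam}S)\le2^ne^{t\operatorname{diam}S}.\tag{8}$$

In particular, $w(A)\le N(r)/\varphi(r)$. For $y'\in A$ and $R\ge r$, Lemma 3.3(iii) now yields

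$$\int_{\{\|(y-y')^+\|\ge R\}}\kappa_t(y-y')\,dw(y)\le\frac{2N(r)\varphi(R)}{\varphi(r)}\le2N(r)e^{-t(R-r)}.\tag{9}$$

Take $y'=F(x)$ and $R=\min_{y\in\operatorname{supp}w}\|(y-y')^+\|$. If $R<r$, there is nothing to prove. Otherwise the left side of (9) equals $P_w(y')\ge1$, which gives (iii).

Part (iv). Let $y^*\in M$ and $\eta>0$. By minimality, $\|(y-y^*)^+\|$ has a positive lower bound $R$ on the compact set $\{y\in A:\|y-y^*\|\ge\eta\}$. Applying (9) with $r=R/2$, we obtain, uniformly in $n$,

$$\int_{\{\|y-y^*\|\ge\eta\}}\kappa_t(y-y^*)\,dw_{n,t}(y)\to0\qquad(t\to\infty).\tag{10}$$

Since $P_w(y^*)\ge1$, the support meets the $\eta$-ball about $y^*$ for large $t$. Total boundedness of $M$ and (ii) complete the proof. □

**Remark 2:** Problem (5) has the form $\|z\|^2\to\inf$ sought in [1], now on a compact convex set. Choose vectors $e_y$ in a Hilbert space with $\langle e_y,e_{y'}\rangle=k(y,y')/(a(y)a(y'))$. Write $a\,dw=c\,d\pi$ with $\pi$ a probability measure. The objective becomes $c^2\|z\|^2-2c$ with $z=\int e_y\,d\pi$, and its minimum over $c$ is $-\|z\|^{-2}$. So we are minimizing $\|z\|^2$ on the closed convex hull of $\{e_y:y\in A\}$.

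Wolfe's nearest point method [15] now suggests an adaptive scalarization.

**Proposition 4.2:** *Fix $n$, $t$ and $x_1\in X_{ad}$. Let $w_i$ solve the finite-dimensional problem obtained from (5) by replacing $A$ with $\{F(x_1),\dots,F(x_i)\}$. Let $x_{i+1}$ minimize $P_{w_i}\circ F$ on $X_{ad}$. Then $x_{i+1}$ exists and is efficient, and $w_i\to w_{n,t}$ weakly.*

**Proof:** The function $P_{w_i}$ attains its minimum on $A$, and every minimizer belongs to $M$. The first assertion therefore follows from (3).

The masses of the $w_i$ are bounded by (8). Along a subsequence, $w_i\to w$ weakly and $P_{w_i}\to P_w$ uniformly on $A$. Since $P_{w_i}(F(x_l))\ge1$ for $i\ge l$, we have $P_w(F(x_l))\ge1$ for all $l$. Hence $\min_AP_{w_i}=P_{w_i}(F(x_{i+1}))\ge1-o(1)$ along the subsequence, so $P_w\ge1$ on $A$. The identity $\int P_{w_i}\,dw_i=w_i(A)$ passes to the limit. Thus $w$ satisfies (6). □

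## 5. On the Limit Distribution of the Solutions

**Definition 5.1:** Let $O\subset\mathbb R^d$ be open, $d\ge1$. A *$d$-chart* is a Lipschitz, almost everywhere differentiable map $\gamma:O\to\mathcal L$ that is a homeomorphism onto its image and satisfies

$$M\cap W\subset\gamma(O)\subset W$$

for some open set $W\subset\mathcal L$.

Differentiability is automatic when $\gamma$ is a Lipschitz map into a space with the Radon–Nikodym property, such as $\ell^1$ or $L^p$ with $1<p<\infty$ [16]. The set $\gamma(O)$ may contain dominated and infeasible points. Nothing is assumed about $M$ outside $W$.

Let $L$ be a Lipschitz constant of $\gamma$, and put

$$E=\gamma^{-1}(M),\qquad \rho(u)=\frac1{|\{v\in\mathbb R^d:\delta(\gamma'(u)v)\le1\}|}.$$

The set $E$ is Borel. Indeed, $A\setminus M$ is the union of the closed sets

$$A_c=\{y\in A:\ \exists\,z\in A,\ z\le y,\ \|y-z\|\ge c\},\qquad c=1,\tfrac12,\tfrac13,\dots$$

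The measure $\rho\,du$ gives volume one to the unit ball of the trade-off distance in each tangent space where that ball is bounded. This is the sense in which it is even.

We have $\rho(u)>0$ exactly when $\delta(\gamma'(u)v)>0$ for all $v\neq0$. If this condition fails, the unit ball contains a tube around a line. By homogeneity,

$$\int_{\mathbb R^d}e^{-s\delta(\gamma'(u)v)}\,dv=\frac{d!}{s^d\rho(u)}.\tag{11}$$

For $R\ge1$, put $I_R(u)=\int_{|v|\le R}e^{-\delta(\gamma'(u)v)}\,dv$. Then $I_R\ge e^{-L}$, and $d!/I_R$ decreases to $\rho$ as $R\to\infty$.

The kernel $e^{-s\delta}$ need not be positive definite, so a measure may have lower energy than $\rho\,du$ at a given scale. The next lemma shows that one measure can gain appreciably at only boundedly many scales.

**Lemma 5.2:** *Let $\varepsilon>0$ and $R\ge1$. There is $N_0=N_0(d,L,R,\varepsilon)$ with the following property. Let $Q$ be a half-open cube whose closure lies in $O$. Then for all sufficiently large $t$ and every finite measure $\mu\ge0$ on $Q$, the inequality*

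$$J(s):=s^d\iint e^{-s\delta(\gamma(u)-\gamma(u'))}\,d\mu\,d\mu\ \ge\ \frac{\mu(Q)^2}{\int_Q(1/I_R+\varepsilon)\,du}\tag{12}$$

*holds for all but at most $N_0$ of the values $s=2^jt$, $j\ge0$.*

**Proof:** After rescaling, we may assume that $Q=[0,1)^d$ and $\mu(Q)=1$. Put

$$\beta=\int_Q\frac{du}{I_R}\le e^L,\qquad \vartheta=\frac{\varepsilon}{2(e^L+\varepsilon)^2}.$$

Fix an integer $l\ge1$ such that

$$2dR\,2^{-l}e^L\le\varepsilon/4,\qquad e^{4L2^{-l}}-1\le\varepsilon\vartheta/2.\tag{13}$$

Let $q_i$ be the density obtained by averaging $\mu$ over the dyadic cubes of side $2^{-i}$, which we call cubes of level $i$. In $L^2(Q)$ we have

$$\|q_{i'}-q_i\|_2^2=\|q_{i'}\|_2^2-\|q_i\|_2^2\qquad(i'\ge i).$$

Suppose that (12) fails at $s$, and define $i$ by $2^i\le s<2^{i+1}$. For large $t$ we have $i\ge l$. Two points in the same cube of level $i$ satisfy $s\delta(\gamma(u)-\gamma(u'))\le2L$. Therefore $e^{-2L}\|q_i\|_2^2\le J(s)<1/\varepsilon$, and so

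$$\|q_{i+l}\|_2^2\le2^{ld}\|q_i\|_2^2\le C_1:=2^{ld}e^{2L}/\varepsilon.\tag{14}$$

Let $\mathcal T$ be the integral operator with kernel $s^de^{-s\delta(\gamma(u)-\gamma(u'))}$, restricted to the pairs that satisfy $|u-u'|\le R/s$ and lie in the same cube of level $i-l$. It is symmetric, with norm at most $(2R)^d$.

Moving $u$ and $u'$ within their cubes of level $i+l$ changes the exponent by at most $4L2^{-l}$. Hence, by (13),

$$\langle\mathcal Tq_{i+l},q_{i+l}\rangle\le e^{4L2^{-l}}J(s)\le\frac1{\beta+\varepsilon}+\frac\vartheta2.\tag{15}$$

Next put $v_s=\mathcal T1$. The cube of level $i-l$ containing $u$ also contains a cube of side $1/s$ with vertex $u$, so $v_s\ge e^{-L}$. The points within $R/s$ of the boundary of their cube of level $i-l$ have total measure at most $2dR\,2^{-l}$. At every other point,

$$v_s(u)=\int_{|v|\le R}e^{-s\delta(\gamma(u+v/s)-\gamma(u))}\,dv.$$

The right side is at least $e^{-L}$ and tends to $I_R(u)$ almost everywhere as $s\to\infty$. By dominated convergence and (13), $\int_Q1/v_s\le\beta+\varepsilon/2$ for all large $s$, independently of $\mu$.

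Since $q_{i-l}$ is constant on the cubes of level $i-l$, the Cauchy–Schwarz inequality gives

$$\langle\mathcal Tq_{i-l},q_{i-l}\rangle=\int_Qq_{i-l}^2v_s\ge\frac1{\beta+\varepsilon/2}\ge\frac1{\beta+\varepsilon}+\vartheta.\tag{16}$$

Combining (14)–(16), we obtain

$$\|q_{i+l}-q_{i-l}\|_2\ge\eta:=\frac{\vartheta}{4(2R)^d\sqrt{C_1}}.$$

Distinct exceptional values of $s$ give distinct indices $i$, and the intervals $[i-l,i+l)$ overlap at most $2l$ times. Sum $\|q_{i+l}\|_2^2-\|q_{i-l}\|_2^2\ge\eta^2$ over any finite set of exceptional indices, and apply (14) to the largest one. The set has at most $N_0=2lC_1/\eta^2$ elements. □

Let $\mu_{n,t}$ be the image under $\gamma^{-1}$ of the restriction of $w_{n,t}$ to $\gamma(O)$. The normalizing constant is

$$Z_{n,t}=\Big(d!\sum_{j=0}^nc_js_j^{-d}\Big)^{-1}=\frac{t^d}{d!}\left(\frac2{1+2^{-d}}\right)^n.$$

**Theorem 5.3:** *Assume* (H). *Let $\Psi$ be admissible and let $\gamma$ be a $d$-chart. Then, for every $\psi\in C_c(O)$,*

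$$\lim_{n\to\infty}\ \limsup_{t\to\infty}\left|\frac1{Z_{n,t}}\int\psi\,d\mu_{n,t}-\int_E\psi\rho\,du\right|=0.\tag{17}$$

**Proof:** Fix $n$, and write $w$, $P$, $\mu_t$, $Z$ for $w_{n,t}$, $P_{w_{n,t}}$, $\mu_{n,t}$, $Z_{n,t}$. By (8),

$$\mu_t(B(u,1/t))\le2^ne^{2L}\qquad\text{for all }u.\tag{18}$$

Since $Z$ is a constant multiple of $t^d$, every sequence $t\to\infty$ has a subsequence along which $\mu_t/Z$ converges against $C_c(O)$ to a measure $q\,du$ with $q\in L^\infty(O)$. We work along such a subsequence and estimate $q$.

*Step 1: an upper bound.* The numbers $d!\,Z\,c_js_j^{-d}$, $0\le j\le n$, are the probabilities of the binomial law with parameters $n$ and $1/(1+2^d)$. Their maximum $p_n$ tends to zero as $n\to\infty$.

Fix $\varepsilon$ and $R$, and suppose that $N_0p_n<1$. Let $Q$ be a cube as in Lemma 5.2. We apply (7) to $S=\gamma(Q)$, and then use Lemma 3.3(iv) and Lemma 5.2. For large $t$ this gives

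$$\mu_t(Q)\ge\alpha_n\sum_jc_js_j^{-d}J(s_j)\ge\frac{\alpha_n(1-N_0p_n)\,\mu_t(Q)^2}{d!\,Z\int_Q(1/I_R+\varepsilon)\,du}.$$

Since $N_0$ does not depend on $Q$, it follows that

$$q\le\frac{d!\,(1/I_R+\varepsilon)}{\alpha_n(1-N_0p_n)}\qquad\text{a.e. in }O.\tag{19}$$

*Step 2: $q=0$ a.e. outside $E$.* This does not follow directly from Theorem 4.1(ii), because $E$ need not be closed. We claim that

$$\mu_t(B(u,1/t))\to0\qquad\text{for a.e. }u\notin E.\tag{20}$$

This is clear if $\gamma(u)\notin A$. It remains to consider a Lebesgue density point $u$ of some set $\gamma^{-1}(A_c)$.

Consider those $t$ for which $\mu_t(B(u,1/t))>0$. Choose $u_t\in B(u,1/t)$ with $\gamma(u_t)\in\operatorname{supp}w$. Since $u$ is a density point, there are $y_t\in A_c$ with $t\|y_t-\gamma(u_t)\|\to0$. Choose $z_t\in A$ with $z_t\le y_t$ and $\|y_t-z_t\|\ge c$. By (6) and Lemma 3.3(ii),

$$P(y_t)\le1+o(1),\qquad P(z_t)\ge1.$$

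The difference $\kappa_t(y-y_t)-\kappa_t(y-z_t)$ is nonnegative for every $y$. For $y\in\gamma(B(u,1/t))$ and large $t$, we have $\|y-y_t\|\le3L/t$. For such $y$, Lemma 3.3(ii) and (iii) show that the difference is at least $e^{-3L4^n}-2e^{3L-ct}$. Integrating with respect to $w$, we obtain

$$o(1)\ge P(y_t)-P(z_t)\ge\big(e^{-3L4^n}-o(1)\big)\,\mu_t(B(u,1/t)).$$

This proves (20).

The functions $u\mapsto\mu_t(B(u,1/t))/(Z\,|B(0,1/t)|)$ are uniformly bounded by (18). They are mollifications of $\mu_t/Z$, so they converge to $q$ against $C_c(O)$, and hence weak-$*$ in $L^\infty(O)$. By (20), $q=0$ a.e. outside $E$.

*Step 3: $q\ge\rho$ a.e. on $E$.* By Lusin's theorem, it suffices to prove that $\int_G\rho\le\int_Gq$ for compact sets $G\subset E$ on which $\gamma'$ exists and is continuous and $\rho>0$. On such a set, $\delta(\gamma'(u)v)\ge c|v|$ for some $c>0$, and $\rho$ is continuous by (11).

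Let $\chi\in C_c(O)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $G$. Fix $u'\in G$. Choose a ball $B\subset\{\chi=1\}$ centred at $u'$ on which

$$\delta(\gamma(u)-\gamma(u'))\ge\tfrac c2|u-u'|.$$

By Definition 5.1, all points of $M$ close to $\gamma(u')$ lie in $\gamma(B)$. Therefore (6) and (10) give

$$\int_B\kappa_t(\gamma(u)-\gamma(u'))\,d\mu_t(u)\ge1-o(1).$$

The integrand is at most $2e^{-ct|u-u'|/2}$. By (18), the contribution of the region $|u-u'|>r/t$ tends to zero as $r\to\infty$, uniformly in $t$. For fixed $r$, on the region $|u-u'|\le r/t$, differentiability and Lemma 3.3(ii) show that the ratio of the integrand to $\kappa_t(\gamma'(u')(u-u'))$ tends uniformly to $1$. Hence

$$\liminf_t\int\chi(u)\,\kappa_t(\gamma'(u')(u-u'))\,d\mu_t(u)\ge1.$$

Multiply by $\rho(u')$ and integrate over $G$. Fatou's lemma and Fubini's theorem give

$$\int_G\rho\le\liminf_t\frac1Z\int\chi\,\Phi_t\,d\mu_t,\tag{21}$$

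where

$$\Phi_t(u)=Z_{n,1}\int_{\{v:\,u-v/t\in G\}}\rho(u-v/t)\,\kappa_1(\gamma'(u-v/t)v)\,dv.$$

The last integrand is bounded by a constant multiple of $e^{-c|v|}$. Let $u_t\to u$. If $u\notin G$, then $\Phi_t(u_t)\to0$. If $u\in G$, we use the reverse Fatou lemma, the symmetry $v\mapsto-v$, Lemma 3.3(iv) and (11) to get

$$\limsup_t\Phi_t(u_t)\le Z_{n,1}\,\rho(u)\int\bar\kappa_1(\gamma'(u)v)\,dv\le Z_{n,1}\,d!\sum_jc_j2^{-jd}=1.$$

Thus $\Phi_t\le1+o(1)$ uniformly on the support of $\chi$, and (21) yields $\int_G\rho\le\int\chi q$. Letting $\chi$ decrease to $\mathbf 1_G$ completes Step 3.

*Step 4: conclusion.* Let $\psi\ge0$ and $N_0p_n<1$. By Steps 1–3, every limit point of $Z^{-1}\int\psi\,d\mu_t$ as $t\to\infty$ lies between

$$\int_E\psi\rho\,du\qquad\text{and}\qquad\frac{d!}{\alpha_n(1-N_0p_n)}\int_E\psi\,(1/I_R+\varepsilon)\,du.$$

Let $n\to\infty$, and then $R\to\infty$ and $\varepsilon\to0$. This proves (17) for $\psi\ge0$, and hence for all $\psi$. □

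We call convergence as in (17) *iterated convergence*.

**Remark 3:** Suppose that $M\subset\gamma(C)$ for a compact set $C\subset O$. Using test functions equal to $1$ near $C$, we see that the total mass of $w_{n,t}/Z_{n,t}$ converges as well. If $\int_E\rho>0$, the probability measures $w_{n,t}/w_{n,t}(A)$ converge in the iterated sense to the normalized image of $\mathbf 1_E\,\rho\,du$. This normalization requires no knowledge of $d$.

**Example 5.4:** Let $X_{ad}\subset\mathbb R^d$ be compact, and let $Y=L^2(0,1)$ have its natural, non-solid cone. Suppose that $f$ is injective and Lipschitz on a neighbourhood of $X_{ad}$. With $\Psi$ the inclusion into $L^1(0,1)$, the restriction of $f$ to a smaller neighbourhood is a $d$-chart. Viewed in the decision space, $w_{n,t}/Z_{n,t}$ converges in the iterated sense to the measure on $\mathrm{Eff}$ with density

$$\Big|\Big\{v\in\mathbb R^d:\ \min\Big(\int_0^1(f'(x)v)^+,\ \int_0^1(f'(x)v)^-\Big)\le1\Big\}\Big|^{-1}.$$

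## 6. On Problems with Finitely Many Criteria

In this section $Y=\mathbb R^m$ with $m\ge2$, the cone $\Lambda$ is solid, and $f$ is bounded and satisfies (H). Fix $\zeta\in\operatorname{int}\Lambda$. For $u\in\zeta^\perp$, the Pascoletti–Serafini value

$$p(u)=\min\{r:\ f(x)\le_\Lambda u+r\zeta\ \text{ for some }x\in X_{ad}\}$$

is finite and Lipschitz in $u$. The graph $\{u+p(u)\zeta\}$ is the boundary of $f(X_{ad})+\Lambda$, and it contains the bounded set $f(\mathrm{Eff})$. Its inner unit normal $\nu$ exists almost everywhere and belongs to $K$.

Let $\mathcal H$ denote $(m-1)$-dimensional Euclidean area. For an injective linear map $\Psi:\mathbb R^m\to\mathcal L$ and a Euclidean unit vector $\nu$, put

$$\theta_\Psi(\nu)=\frac1{\mathcal H\{h\in\nu^\perp:\delta(\Psi h)\le1\}}.$$

If $\Psi$ is as in Proposition 3.2(b), then $u\mapsto\Psi(u+p(u)\zeta)$ is an $(m-1)$-chart with $W=\mathcal L$. We transport the solution of (5) to $\mathbb R^m$ and denote it by $w^\Psi_{n,t}$. Theorem 5.3, Remark 3 and the area formula give the following result, in which $Z_{n,t}$ is taken with $d=m-1$.

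**Corollary 6.1:** *For every bounded $f$ satisfying* (H), *the measures $w^\Psi_{n,t}/Z_{n,t}$ converge in the iterated sense, against all continuous functions, to the measure $\theta_\Psi(\nu)\,d\mathcal H$ on $f(\mathrm{Eff})$.*

The density is positive exactly where $\nu\in\operatorname{int}K$. For the Pareto cone in $\mathbb R^2$ and $\Psi=\mathrm{id}$, it equals $\frac12\min\{\nu_1,\nu_2\}$. Other densities are obtained by combining embeddings.

**Proposition 6.2:** *Let $\beta\ge0$ be a continuous function on the unit vectors of $K$ that vanishes on $\partial K$, and let $\varepsilon>0$. There are finitely many linear order embeddings $\Psi_i$ as in Proposition 3.2(b), and numbers $\beta_i\ge0$, such that $|\sum_i\beta_i\theta_{\Psi_i}-\beta|\le\varepsilon$ on the unit vectors of $K$.*

**Proof:** Extend $\theta_\Psi$ and $\beta$ to be positively homogeneous of degree one. It suffices to approximate uniformly on the compact base $\Delta=\{\nu\in K:\langle\zeta,\nu\rangle=1\}$. For a unit vector $\nu$, polar coordinates give

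$$\frac1{\theta_\Psi(\nu)}=\frac1{m-1}\int\delta(\Psi h)^{1-m}\,dh,\tag{22}$$

where the integral is over the unit sphere of $\nu^\perp$. This expression is continuous where it is finite, and lower semicontinuous everywhere. Hence $\theta_\Psi$ is continuous.

An invertible matrix $S$ maps $(S^{\mathsf T}\xi)^\perp$ onto $\xi^\perp$ and multiplies area by $|\det S|\,|\xi|_2/|S^{\mathsf T}\xi|_2$. Therefore

$$\theta_S(S^{\mathsf T}\xi)=|\det S|\,\theta_{\mathrm{id}}(\xi).\tag{23}$$

Fix affinely independent vectors $v_1,\dots,v_m\in\zeta^\perp$ and $r>0$. For $\lambda\in\Delta$, let $S_\lambda$ be the matrix with rows $\lambda+rv_i$. Its determinant is nonzero and does not depend on $\lambda$.

For $\nu\in\Delta$, the vector $\xi=(S_\lambda^{\mathsf T})^{-1}\nu$ consists of the barycentric coordinates of $\nu-\lambda$ with respect to the points $rv_i$. For such vectors, $\theta_{\mathrm{id}}(\xi)>0$ exactly when all $\xi_i>0$. By (23),

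$$\theta_{S_\lambda}(\nu)=\chi_r(\nu-\lambda),$$

where $\chi_r\ge0$ is a nonzero continuous function supported in $r\operatorname{conv}\{v_i\}$.

Approximate $\beta$ uniformly by a nonnegative continuous function with compact support in the relative interior of $\Delta$. Convolve this function with $\chi_r/\int\chi_r$ for small $r$, and replace the convolution by a Riemann sum. We obtain a uniform approximation of $\beta$ by a finite nonnegative combination of functions $\theta_{S_\lambda}$, with all rows of each $S_\lambda$ in $K$.

Finally, let $\Psi_0$ be as in Proposition 3.2(b), and replace $S_\lambda$ by $y\mapsto(S_\lambda y,\eta\Psi_0y)$ with $\eta>0$. This map is again of that type. By (22), its density decreases to $\theta_{S_\lambda}$ as $\eta\downarrow0$. The convergence is uniform on $\Delta$ by Dini's theorem. □

Let $\beta$ increase to the indicator function of $\operatorname{int}K$, and let $\varepsilon\to0$. Since $\mathcal H(f(\mathrm{Eff}))<\infty$, dominated convergence gives the following.

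**Corollary 6.3:** *There is a sequence of finite families $(\Psi_i,\beta_i)$, depending only on $\Lambda$, with the following property. For every bounded $f$ satisfying* (H), *the iterated limits of $\sum_i\beta_iw^{\Psi_i}_{n,t}/Z_{n,t}$ converge in total variation, along this sequence, to surface area on*

$$\{y\in f(\mathrm{Eff}):\ \nu(y)\in\operatorname{int}K\}.$$

We end by showing that a fixed distribution of scalar problems cannot do the same. The argument is the regularity property of random utility models [17].

**Proposition 6.4:** *Let $\mathbb R^2$ have the Pareto order, and let $0<\varepsilon<1$. There are two unions of segments $A_1,A_2$ with the following property. Draw a function $\phi:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ from any fixed probability law. Suppose that, with ties broken by a fixed total order, it has a measurable minimizer on each $A_i$. Then, for at least one $i$, the law of this minimizer differs from normalized length on the efficient set of $A_i$ by at least $\frac{1-\varepsilon}{2(1+\varepsilon)}$ on some Borel set.*

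**Proof:** Put

$$S_1=\{(s,4-s):0\le s\le\varepsilon\},\qquad S_2=\{(3+s,3-s):0\le s\le1\},$$

$$S_3=\{(2+s,1-s):0\le s\le\varepsilon^2\}.$$

Let $A_1=S_1\cup S_2$ and $A_2=A_1\cup S_3$. Their efficient sets are $S_1\cup S_2$ and $S_1\cup S_3$. The shares of $S_1$ in their lengths are $\varepsilon/(1+\varepsilon)$ and $1/(1+\varepsilon)$, respectively.

If the minimizer on $A_2$ lies in $S_1$, then it is also the minimizer on $A_1$. So the probability of $S_1$ is at least as large for $A_1$ as for $A_2$. One of the two errors is therefore at least half the difference of the shares. □

**Remark 4:** Proposition 6.4 covers weighted sums, Chebyshev functions and Pascoletti–Serafini problems whose parameters are chosen in advance. It does not cover methods that adapt the parameters or filter the outputs. Since the three segments are parallel, Corollary 6.1 shows that the normalized solutions of (5) converge in the iterated sense to normalized length on the efficient set, for both $A_1$ and $A_2$.
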